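# Random Masking Yields Recall in Every Order in Masked Diffusion Models with Shared Storage and Bounded Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models (MDMs) trained on "$A$ is $B$" can often complete "$B$ is $[\mathbf M]$." Jeon et al. (2026) trace this ability to evidence that is stored independently of position and routed by attention. Their training guarantees concern one gradient step or one evidence token. We determine what such a model recalls after training on an arbitrary corpus of multi-token facts, assuming a single storage matrix and routing weights bounded below. Bounded training loss and a vanishing storage gradient force the model to act as a Willshaw memory. On every prompt, in every order, it concentrates on the tokens that co-occurred in training with each visible token, whenever such tokens exist, and it eliminates none of them. Gradient flow on all weights of a single-head attention stack of any depth approaches this state, outside a set of times of finite measure. The stack has no residual connections or MLPs, and we assume bounded first-layer scores, large width and an imbalanced initialization. For random facts with $s\ge2$ cue tokens and $v$ tokens per field, almost all facts are recalled in every order when there are $o(v^{2-1/s})$ of them. Above that order, no single-head one-layer model can fit even the trained direction. Finally, if only the target is masked, gradient flow can reach perfect forward accuracy and arbitrarily low reverse accuracy on a corpus that random masking reverses completely.

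## 1 Introduction

An autoregressive language model (ARM) that has learned a fact in one order often cannot retrieve it in the other. This is the *reversal curse* (Berglund et al., 2024). Masked diffusion language models suffer from it much less (Kitouni et al., 2024; Nie et al., 2025), although their training data contain no reversed statements either.

Jeon et al. (2026) identified what needs explaining. Training on "$[\mathbf M]$ is $B$" supervises one arrangement of tokens, and the query "$B$ is $[\mathbf M]$" is another. In their one-layer model, token $B$ contributes $\alpha_{i,j}Y_{A,B}$ to the logit of $A$. The storage term $Y_{A,B}$ is common to both arrangements, and only the routing weight $\alpha_{i,j}$ changes. They prove that a forward step on a storage column helps the reverse query to first order. They also prove convergence in a reduced model with one evidence token.

Most facts have several evidence tokens, and each token belongs to many facts. A first name does not identify a person, so its storage column cannot favor a single answer. The answer comes from a weighted sum of competing columns, and reversal changes the weights. We show that this can defeat the mechanism. When only the target is masked, gradient flow may fit every forward query and fail on almost every reverse query (Theorem 4.7).

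The MDM objective avoids this failure through its most heavily masked examples. An example with one visible token tests one storage column in isolation. It keeps every token that co-occurs with the visible one near the top of that column, and it drives the other tokens down. Any positive combination of such columns computes an intersection, whatever the weights are. Forward and reverse attention therefore need not be correlated.

We prove this for models with one storage matrix and routing weights bounded below. Two training quantities control the prediction on all prompts at once (Theorem 4.1). Under the stated conditions, gradient flow in a deep attention stack and stochastic gradient descent (SGD) on the storage both bring these quantities into the required range (Theorems 4.2 and 4.3). We obtain an exact criterion for recall in every order. It also describes over-reversal, which Jeon et al. left open. For random facts, the criterion holds up to the memorization capacity of the one-layer model, in order of magnitude (Theorem 4.6).

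## 2 Background and Related Work

### 2.1 The Reversal Curse and Masked Diffusion

Zhu et al. (2024) explain the curse in a one-layer ARM by showing that next-token training never reinforces the weight from $B$ to $A$. Masked training does reinforce that weight. Jeon et al. (2026), the closest work to ours, ask when a reversed prompt can use it. The storage-routing decomposition is theirs. Their Appendix C.1 writes the reverse margin as an evidence term plus a competing-context term, and leaves the second term uncontrolled. We control both.

Experiments show that the mitigation is partial. He et al. (2026) report errors on multi-token entities. Coda-Forno et al. (2026) and Zheng et al. (2026) find that reverse recall depends on which tokens are hidden during training.

### 2.2 Associative Memories and Implicit Bias

A Willshaw memory records which pairs of symbols have appeared together, and it returns the symbols linked to every part of a cue (Willshaw et al., 1969; Palm, 1980; Gripon and Berrou, 2011). This rule and its false-positive count are classical. Our contribution is to show that masked diffusion training produces the rule on arrangements that training never presents.

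Pham et al. (2026) study language diffusion models as associative memories. Elgorni and Lucibello (2026) analyze a single-layer MDM on random binary patterns by the replica method. Nichani et al. (2025), Barnfield et al. (2026) and Giorlandino et al. (2026) study the capacity of memories with random dense embeddings. In our capacity problem the keys are tuples of shared tokens, and the limit holds at every width.

Cross-entropy training is known to split logits into a divergent part and a bounded part (Ji and Telgarsky, 2019). Zhao et al. (2024) relate the divergent part to the support pattern of next-token data. Theorem 4.1 uses a similar split, applied to each storage column separately.

## 3 Setup: Shared Storage and Bounded Routing

**Facts and candidates.** The corpus consists of $n$ sequences of length $L\ge2$, called *facts*. Let $\mathcal V$ be the set of tokens that occur in it, and let $V=|\mathcal V|\ge2$. For a token $B$, define

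$$N(B)=\{A:\text{ some fact has }A\text{ and }B\text{ at two different positions}\}.$$

A *prompt* $\mathbf x$ is any sequence over $\mathcal V\cup\{[\mathbf M]\}$ with a designated masked position $i$. Its length is at most a fixed $L_{\max}\ge L$. Its *candidates* are

$$\mathcal C(\mathbf x)=\bigcap_{k:\,x^k\ne[\mathbf M]}N(x^k),$$

with $\mathcal C(\mathbf x)=\mathcal V$ if no token is visible. This set does not depend on the order of the prompt.

**The model.** For a storage matrix $Y\in\mathbb R^{V\times(V+1)}$, the logits and the prediction are

$$\mathbf z(\mathbf x)=\sum_k\alpha_{i,k}(\mathbf x)\,Y_{:,x^k}+\mathbf g(\mathbf x),\qquad p(\cdot\mid\mathbf x)=\operatorname{softmax}(\mathbf z(\mathbf x)).\tag{1}$$

**Assumption 3.1 (Bounded Routing).** *There are constants $a>0$ and $G\ge0$ such that, on every prompt, $\sum_k\alpha_{i,k}=1$, every $\alpha_{i,k}\ge a$, and $\max_C g_C-\min_C g_C\le G$.*

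The functions $\alpha$ and $\mathbf g$ are otherwise arbitrary. For example, $\mathbf g$ may be the output of a full Transformer with capped logits. The model of Jeon et al. has $\mathbf g=0$. It satisfies the assumption once its attention scores are capped, whatever the relative positional encoding.

**Deep attention stacks.** Stacking their layer $d$ times gives another instance. Set $\mathbf h^0_k=W_E\mathbf e_{x^k}\in\mathbb R^D$ and

$$\mathbf h^\ell_j=W_V^\ell\sum_k\Pi^\ell_{j,k}\mathbf h^{\ell-1}_k,\qquad \mathbf z=W_U\mathbf h^d_i .$$

Row $j$ of $\Pi^\ell$ is the softmax over $k$ of $S^\ell(W_Q^\ell\mathbf h^{\ell-1}_j,W_K^\ell\mathbf h^{\ell-1}_k,k-j)$. Each score function is twice continuously differentiable in its vector arguments. Then (1) holds with $\mathbf g=0$,

$$Y=W_UW_V^d\cdots W_V^1W_E,\qquad \alpha=\Pi^d\cdots\Pi^1 .$$

The second product is the attention rollout of Abnar and Zuidema (2020). Each of its rows is a convex combination of rows of $\Pi^1$. Hence $|S^1|\le S_{\max}$ gives Assumption 3.1 with $a=e^{-2S_{\max}}/L_{\max}$ at every depth. The later layers may have unbounded scores.

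**Loss and leakage.** A training example consists of a uniform fact, a uniform target position, a uniform $r\in\{0,\dots,L-1\}$, and a uniform set of $r$ other positions left visible. Write $\mathbf x$ for the resulting prompt and $A$ for its target. Define

$$\mathcal L=\mathbb E\big[-\log p(A\mid\mathbf x)\big],\qquad \varepsilon=\mathbb E\big[p(\mathcal V\setminus\mathcal C(\mathbf x)\mid\mathbf x)\big].$$

The loss $\mathcal L$ is the standard MDM objective per token (Ou et al., 2025; see App. A.1). We call $\varepsilon$ the *leakage*. Both quantities involve only the order in which the facts were written. The loss generally stays positive, because heavily masked examples have several valid targets. The leakage can tend to zero, because the target is always a candidate.

Finally, $\Gamma$ denotes the gradient of $\mathcal L$ in $Y$, with $\alpha$ and $\mathbf g$ held fixed.

## 4 Theoretical Results: Storage, Dynamics, and Recall

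We first show that loss and leakage control every prompt, and then that training controls loss and leakage. The remaining subsections treat recall, capacity and the role of masking. All proofs are in App. A.

### 4.1 Storage: Forward Training Constrains Every Prompt

**Theorem 4.1 (Co-occurrence Memory).** *Suppose Assumption 3.1 holds and $\mathcal L\le\Lambda$. Put $\omega=1/(nL^3)$ and $K=(2\Lambda/\omega+3G)/a$. Then every prompt $\mathbf x$ with $\mathcal C(\mathbf x)\neq\emptyset$ satisfies*

$$p(A\mid\mathbf x)\ge\frac{e^{-K}}V\quad\text{for all }A\in\mathcal C(\mathbf x),\qquad p(\mathcal V\setminus\mathcal C(\mathbf x)\mid\mathbf x)\le Ve^K\Big(\frac\varepsilon\omega\Big)^{a}.$$

*Moreover, $\varepsilon\le V\|\Gamma\|_F/a$.*

Suppose the loss stays bounded and the storage gradient vanishes. Then the tokens that retain probability on such a prompt are exactly its candidates. This applies to reversed, shuffled and shortened prompts alike. The theorem assumes nothing about the corpus, the optimizer, or the relation between forward and reverse attention.

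### 4.2 Dynamics: Training Removes the Leakage

For the attention stack, write $W_0=W_E$ and $W_\ell=W_V^\ell$. Let $R_\ell$ be the matrix that reads $\mathbf h^\ell$. For $\ell<d$ it is the vertical concatenation of $W_Q^{\ell+1},W_K^{\ell+1},W_V^{\ell+1}$, and $R_d=W_U$. We call an initialization *imbalanced* if $D\ge V+1$ and

$$\sigma_{\min}(W_\ell)>\|R_\ell\|_{\mathrm{op}}\qquad(0\le\ell\le d).\tag{2}$$

This is an open condition. It holds when the $W_\ell$ have orthonormal columns multiplied by strictly decreasing positive scales, and the other matrices are small enough.

**Theorem 4.2 (Gradient Flow at Any Depth).** *Run gradient flow on $\mathcal L$ in either of the following settings.*

1. *All weight matrices of an attention stack are trained from an imbalanced initialization, and the first-layer scores are bounded.*
2. *$Y$ is trained as a free parameter. The functions $\alpha$ and $\mathbf g$ are fixed, or are $C^2$ functions of other jointly trained parameters. Assumption 3.1 holds with the same constants throughout.*

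*Then there are $c>0$ and a set of times $E$ of finite Lebesgue measure with the following properties. At all times, every candidate of every prompt has probability at least $c$. As $t\to\infty$ outside $E$,*

$$\max_{\mathbf x:\ \mathcal C(\mathbf x)\neq\emptyset}\ p_t(\mathcal V\setminus\mathcal C(\mathbf x)\mid\mathbf x)\longrightarrow0 .$$

For $d=1$, the first setting is the model of Jeon et al. with capped scores, trained in all five of its original matrices. The attention patterns may keep changing and need not converge.

The next result gives a finite training time and allows width below the vocabulary size. Let $\Delta=\max_B|N(B)|$. Set the mask column of $Y$ to zero, and write the other columns as $UW$ with $W\in\mathbb R^{D\times V}$. The unembedding $U$ is frozen. It is either the identity, or has independent $\mathcal N(0,1/(4D))$ entries with $D\ge200\Delta\log V$.

**Theorem 4.3 (SGD with Arbitrary Bounded Routing).** *Train $W$ from zero by SGD with step size one, drawing one example per step and holding $\alpha,\mathbf g$ fixed in each gradient. Before each draw, $\alpha$ and $\mathbf g$ may be changed by any rule that depends on the past and respects Assumption 3.1. Let $\delta\in(0,1)$ and*

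$$T\ge\big(e^{G+2}V\big)^{12L^3/(\delta a^2)} .$$

*Choose one of the first $T$ iterates and a fact $y^1\cdots y^L$, uniformly and independently. With probability at least $1-\delta-1/V$, the following holds for every position $j$ and every prompt $\mathbf x$ whose visible tokens lie in $\{y^k:k\ne j\}$:*

$$z_{y^j}(\mathbf x)-z_C(\mathbf x)\ge\log(V/\delta)\qquad\text{for all }C\notin\mathcal C(\mathbf x).$$

*In particular, the non-candidates have total probability at most $\delta$.*

For fixed $L,a,G,\delta$, the time is polynomial in $V$, although the exponent is large. The routing network may have any depth and its own optimizer.

### 4.3 Recall: An Exact Criterion for Reversal

A *cloze query* is obtained by masking one token of a fact and permuting the positions. We call the corpus *unambiguous* if every cloze query has exactly one candidate.

**Proposition 4.4 (Routing-Independent Recall).** *Let $\mathbf g=0$. The corpus is unambiguous if and only if some storage matrix makes the masked token the strict top prediction of every cloze query, under every choice of positive routing weights.*

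So if any storage matrix answers all cloze queries regardless of routing, masked training answers them too, in either setting of Theorem 4.2. The guarantee also extends across denoising steps.

**Corollary 4.5 (Multi-Token Answers).** *In the setting of Theorem 4.2, suppose no fact repeats a token. Mask several tokens of a fact and permute the positions. Suppose the candidates of this prompt are exactly the masked tokens. As $t\to\infty$ outside $E$, each of the following holds with probability tending to one.*

1. *A sampler that fills one mask per step outputs each masked token exactly once, possibly in a different order.*
2. *If each mask is decoded over a set whose only candidate is its own token, one parallel step restores every token in its place.*

The second case covers, for example, decoding a first-name slot over first names only.

**Over-reversal.** Theorem 4.2 also says which errors persist. Train on the single fact "Alice child Bob." The invalid query "Bob child $[\mathbf M]$" has Alice as its only candidate, so its probability of returning Alice tends to one. If "Bob child Carol" is added, the candidates become Alice and Carol, and neither is ever eliminated.

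More generally, a token may co-occur with each cue token in a different fact. It then keeps probability at least $c$, even though no fact supports the combination. Among prompts that have a candidate, the error probability vanishes exactly when every candidate is a valid answer.

### 4.4 Capacity: Reversal Holds Up to the Memorization Limit

Take $L$ disjoint *fields* of $v$ tokens each. Draw $n$ independent facts, with the $k$th token drawn uniformly and independently from field $k$. Fix a set $J$ of $s$ cue fields, where $2\le s<L$, and write

$$n=\theta\,v^{2-1/s}.$$

Call a fact *recoverable* if the candidates of its $s$ cue tokens are exactly its other $L-s$ tokens.

**Theorem 4.6 (Matching Thresholds for Reversal and Memorization).**

1. *The expected fraction of facts that are not recoverable is at most $(L-s)\big(\theta+s\,v^{1/s-1}\big)^s$.*
2. *Fix a target field outside $J$ and one arrangement of cue tokens and masks, such as the training arrangement. Put $\beta=2e\,(1/\theta+v^{-1/s})^{s/(s+1)}$. With probability at least $1-2^{-\beta n}$, no attention stack with $d=1$ makes the correct token the strict top prediction within the target field for $\beta n$ or more facts. This holds for all widths, weights and score functions, bounded or not.*

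Fix $L$ and $s$, and let $v\to\infty$. If $\theta\to0$, then with high probability Corollary 4.5 applies to almost every fact, in every order. If $\theta\to\infty$, the best possible forward accuracy of the one-layer model tends to zero. Thus masked training gives recall in all orders at the same order of load at which that model can memorize one order.

The first part is the classical Willshaw count. The second adapts an idea of Chow (1961): a linearly separable labeling is determined by its first-order statistics.

### 4.5 Masking: Predicting the Target Is Not Enough

Consider facts "$A\ B\ B'$," where $B\,B'$ is a two-token name. The forward query is "$[\mathbf M]\ B\ B'$" and the reverse query is "$B\ B'\ [\mathbf M]$." We use $\mathbf g=0$ and the fixed routing $\alpha_{i,k}\propto\rho^{|k-i|}$, which is symmetric ALiBi with zero content scores.

**Theorem 4.7 (Target-Only Masking Can Fail).** *For every integer $q\ge1$, there are an unambiguous corpus of this form and a $\rho\in(0,1)$ such that gradient flow on $Y$ from zero behaves as follows.*

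1. *If the loss is the cross-entropy on the forward queries alone, every forward target probability tends to one. The reverse target probability tends to zero for a fraction $q/(q+1)$ of the facts.*
2. *If the loss is $\mathcal L$, every forward and reverse target probability tends to one, outside a set of times of finite measure.*

In the first case, storage is position-invariant and the target is predicted from its right context. Each example also satisfies the storage and gradient-alignment results of Jeon et al. (their Proposition 4.1 and Theorem 4.5). These properties therefore do not imply reversal. The failure occurs because the last name is far from the mask in training. Its column grows large to compensate, and it dominates once reversal moves it next to the mask.

## 5 Comparison with Reported Experiments

We ran no experiments. The models in the studies below lie outside our assumptions, so the comparisons are qualitative.

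**Placeholder sequences.** In the synthetic corpus of Jeon et al., a prompt containing the evidence token and placeholders has two candidates: the target and the placeholder. For models in our class, wrong entities are eliminated, and routing decides between these two. This is compatible with their finding that reverse accuracy depends on the positional encoding. It suggests checking whether their reverse errors are mostly placeholders.

**Masking ablations.** Coda-Forno et al. (2026) find that masking only the entity to be recalled does not reliably give reversal in a masked language model. Zheng et al. (2026) find that subsampling the visible clues matters more than shuffling them. Both findings agree with Theorem 4.7. Hong et al. (2026) argue that MDMs spend too much training on examples with little context. In our proof those examples are what make storage independent of order, so removing them entirely could have a cost.

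## 6 Limitations

The single storage matrix is essential to Theorem 4.1. Suppose two heads attend identically on the training examples. Adding a matrix to one head's storage and subtracting it from the other leaves loss and leakage unchanged, but it can alter a reverse prediction. Standard multi-head residual Transformers are therefore covered only as the source of $\alpha$ or of the bounded term $\mathbf g$. Some routing bound is also needed, since a cue that receives no attention cannot be used.

We make no claim about prompts without candidates, and we do not determine how candidates are ranked. The constants in Theorem 4.1 and the exponent in Theorem 4.3 are too large to predict practical training times. Finally, the mechanism does not learn the meaning of an inverse relation. Deep models can reject invalid reversals (Coda-Forno et al., 2026), so they must also use something beyond it.

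## 7 Conclusion

With one storage matrix and bounded routing, masked diffusion training produces a co-occurrence memory whose support does not depend on the order of the prompt. The examples with one visible token are responsible, because they constrain each storage column separately. This description says which facts are reversed, which false answers persist, and how many random facts can be recalled. It remains open which training conditions give the same behavior when several heads hold separate storage.

## References

- S. Abnar and W. Zuidema. Quantifying attention flow in Transformers. *ACL*, 2020.
- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- L. Berglund et al. The reversal curse: LLMs trained on "A is B" fail to learn "B is A". *ICLR*, 2024.
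- C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
- J. Coda-Forno, J. X. Wang, and A. Chaudhry. The illusion of latent generalization: Bi-directionality and the reversal curse. arXiv:2604.04943, 2026.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- F. Elgorni and C. Lucibello. A minimal masked diffusion language model as an associative memory. arXiv:2611.36479, 2026.
- A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- V. Gripon and C. Berrou. Sparse neural networks with large learning diversity. *IEEE Transactions on Neural Networks*, 2011.
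- S. He et al. DiffER: Diffusion entity-relation modeling for reversal curse in diffusion large language models. arXiv:2601.07347, 2026.
- C. Hong et al. Understanding and accelerating the training of masked diffusion language models. arXiv:2605.13026, 2026.
- M. Jeon, S. Shin, B. Kim, K. Lee, and A. No. A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133, 2026.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- O. Kitouni et al. The factorization curse: Which tokens you predict underlie the reversal curse and more. *NeurIPS*, 2024.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.
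- E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in Transformers via associative memories. *ICLR*, 2025.
- S. Nie et al. Large language diffusion models. *NeurIPS*, 2025.
- A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*, 2025.
- G. Palm. On associative memory. *Biological Cybernetics*, 1980.
- B. Pham, M. J. Zaki, L. Ambrogioni, D. Krotov, and M. Negri. Language diffusion models are associative memories capable of retrieving unseen data. arXiv:2604.26841, 2026.
- D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 1969.
- Y. Zhao, T. Behnia, V. Vakilian, and C. Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. *COLM*, 2024.
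- Z. Zheng, C. Zhang, S. Yu, and T. Zhao. The block boundary curse: How block diffusion language models bring back the reversal curse. arXiv:2612.13531, 2026.
- H. Zhu et al. Towards a theoretical understanding of the "reversal curse" via training dynamics. *NeurIPS*, 2024.

## A Proofs of the Results in Section 4

### A.1 Preliminaries

The usual MDM objective draws a masking rate $u$ uniformly from $(0,1)$ and weights the loss at each masked position by $1/u$. A given target position with a given set of $r$ visible positions therefore has weight

$$\int_0^1u^{L-r-1}(1-u)^r\,du=\frac1{L\binom{L-1}r}.$$

Dividing by $L$ gives the distribution of Sec. 3. Given the fact, each example with $r\le1$ has probability at least $L^{-3}$. Its overall probability is thus at least $\omega$.

We write $\log^+u=\max(\log u,0)$ and $\boldsymbol\mu(\mathbf x)=\sum_k\alpha_{i,k}\mathbf e_{x^k}$. Define $Z\in\mathbb R^{V\times(V+1)}$ by $Z_{C,B}=\mathbf 1\{C\notin N(B)\}$ for $B\in\mathcal V$, with zero mask column. Then $\|Z\|_F\le V$.

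### A.2 Proof of Theorem 4.1

Loss and leakage are averages of nonnegative terms. Hence every example with at most one visible token has loss at most $\Lambda/\omega$ and leakage at most $\varepsilon/\omega$. Put $\lambda=\log^+(\omega/\varepsilon)$. If $\varepsilon=0$, then $N(B)=\mathcal V$ for all $B$, and the terms containing $\lambda$ below are absent.

**The mask column.** Every $A\in\mathcal V$ is the target of a fully masked example. The logits of that example are $Y_{:,[\mathbf M]}+\mathbf g$, and $z_A-z_C\ge\log p(A)\ge-\Lambda/\omega$ for every $C$. Since $A$ and $C$ are arbitrary,

$$|Y_{A,[\mathbf M]}-Y_{C,[\mathbf M]}|\le\Lambda/\omega+G\qquad(A,C\in\mathcal V).\tag{3}$$

**The token columns.** Let $A\in N(B)$. There is an example with target $A$ in which the only visible token is $B$. Let $\alpha\in[a,1]$ be its routing weight on $B$, and let $p$ be its prediction. Then $\log p(A)\ge-\Lambda/\omega$, and $\log p(C)\le-\lambda Z_{C,B}$ for every $C$. Also,

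$$\log\frac{p(A)}{p(C)}=\alpha(Y_{A,B}-Y_{C,B})+(1-\alpha)(Y_{A,[\mathbf M]}-Y_{C,[\mathbf M]})+g_A-g_C .$$

By (3), $\alpha(Y_{A,B}-Y_{C,B})\ge-2\Lambda/\omega-2G+\lambda Z_{C,B}$. Dividing by $\alpha$ gives

$$Y_{A,B}-Y_{C,B}\ge-\frac{2\Lambda/\omega+2G}a+\lambda Z_{C,B}\qquad(A\in N(B),\ C\in\mathcal V).\tag{4}$$

This inequality no longer involves positions.

**An arbitrary prompt.** Let $A\in\mathcal C(\mathbf x)$. Apply (4) at the visible positions and (3) at the masked positions, and average with the routing weights of $\mathbf x$. If $C\notin\mathcal C(\mathbf x)$, some visible position has $Z_{C,x^k}=1$ and weight at least $a$. Including the term $\mathbf g$, we obtain

$$z_A(\mathbf x)-z_C(\mathbf x)\ge-K+a\lambda\,\mathbf 1\{C\notin\mathcal C(\mathbf x)\}.$$

Summing $e^{z_C-z_A}$ over all $C$ gives $p(A\mid\mathbf x)\ge e^{-K}/V$. Summing over the non-candidates bounds their probability by $Ve^{K-a\lambda}\le Ve^K(\varepsilon/\omega)^a$.

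**The gradient.** We have $\Gamma=\mathbb E[(\mathbf p-\mathbf e_A)\boldsymbol\mu^\top]$. In a training example, $Z_{A,x^k}=0$ at every position. Therefore

$$\langle\Gamma,Z\rangle=\mathbb E\sum_{k:\,x^k\ne[\mathbf M]}\alpha_{i,k}\;p\big(\mathcal V\setminus N(x^k)\mid\mathbf x\big)\ge a\varepsilon,$$

by a union bound over the visible positions. Cauchy–Schwarz gives $a\varepsilon\le V\|\Gamma\|_F$. ∎

### A.3 Proof of Theorem 4.2

Let $\vartheta$ collect the trained parameters. The loss is nonnegative and $C^2$, and $\dot{\mathcal L}=-\|\dot\vartheta\|^2$. Thus $\|\vartheta(t)-\vartheta(0)\|\le\sqrt{t\mathcal L(0)}$, and the flow exists for all time. Theorem 4.1 applies throughout with $\Lambda=\mathcal L(0)$. This gives $c=e^{-K}/V$.

We claim that there is a constant $\sigma>0$ with

$$\|\nabla_\vartheta\mathcal L\|\ge\sigma\|\Gamma\|_F\quad\text{at all times}.\tag{5}$$

In the second setting this holds with $\sigma=1$. For the stack, we use the conservation law of Du et al. (2018) together with imbalance, as in Min et al. (2021).

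For an invertible matrix $X$, replace $(W_\ell,R_\ell)$ by $(XW_\ell,R_\ell X^{-1})$. This multiplies each $\mathbf h^\ell_j$ by $X$ and leaves all attention matrices and logits unchanged. Differentiating at $X=I$ gives

$$(\nabla_{W_\ell}\mathcal L)\,W_\ell^\top=R_\ell^\top\,\nabla_{R_\ell}\mathcal L .$$

Hence $W_\ell W_\ell^\top-R_\ell^\top R_\ell$ is constant along the flow, and

$$W_\ell(t)W_\ell(t)^\top\succeq W_\ell(0)W_\ell(0)^\top-\|R_\ell(0)\|_{\mathrm{op}}^2\,I .$$

Each $W_\ell$ has at most $D$ columns. Compare the eigenvalues whose index, in decreasing order, equals that number of columns. By (2),

$$\sigma_{\min}(W_\ell(t))^2\ge\sigma_\ell^2:=\sigma_{\min}(W_\ell(0))^2-\|R_\ell(0)\|_{\mathrm{op}}^2>0 .$$

So $F=W_d\cdots W_0$ satisfies $\|F\mathbf u\|\ge\sigma\|\mathbf u\|$ for all $\mathbf u$, where $\sigma=\prod_\ell\sigma_\ell$. The routing does not depend on $W_U$, and $Y=W_UF$. Thus $\nabla_{W_U}\mathcal L=\Gamma F^\top$, which proves (5).

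Combining (5) with the last part of Theorem 4.1 gives

$$\int_0^\infty\varepsilon(t)^2\,dt\le\frac{V^2\mathcal L(0)}{a^2\sigma^2}.$$

Each set $E_k=\{t:\varepsilon(t)>1/k\}$ therefore has finite measure. Choose $t_k$ such that $E_k\cap[t_k,\infty)$ has measure at most $2^{-k}$, and let $E$ be the union of these tails. Then $E$ has finite measure, and $\varepsilon(t)\to0$ outside $E$. Theorem 4.1 gives the stated limit. ∎

### A.4 Proof of Theorem 4.3

**A comparison matrix.** We first show that, with probability at least $1-1/V$, the rows of $U$ have norm at most one and there is a $W^*$ with $\|W^*\|_F\le8V$ such that

$$(UW^*)_{A,B}-(UW^*)_{C,B}\ge Z_{C,B}\qquad(A\in N(B),\ C\in\mathcal V).\tag{6}$$

For $U=I$, take $W^*_{C,B}=-Z_{C,B}$.

For Gaussian $U$, we use the following bound (Davidson and Szarek, 2001, Theorem II.13). A $k\times D$ standard Gaussian matrix with $k\le D$ has smallest singular value at least $\sqrt D-\sqrt k-u$, except with probability $e^{-u^2/2}$.

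Let $U_B$ consist of the rows of $U$ indexed by $N(B)$. Take $u=\sqrt D/4$ and note that $\Delta\le D/16$. Then $\sigma_{\min}(U_B)\ge1/4$, except with probability $e^{-D/32}$. Let $W^*_{:,B}$ be the minimum-norm solution of $U_B\mathbf w=2\cdot\mathbf 1$. On that event its norm is at most $8\sqrt\Delta$.

For $C\notin N(B)$, row $C$ of $U$ is independent of $U_B$. Conditionally, $(UW^*)_{C,B}$ is a centered Gaussian with variance at most $16\Delta/D$. It exceeds one with probability at most $e^{-D/(32\Delta)}$. By Gaussian concentration, a row of $U$ has norm above one with probability at most $e^{-D/2}$. A union bound gives total failure probability at most $3V^{-4}\le1/V$. Otherwise (6) holds and $\|W^*\|_F\le8\sqrt{\Delta V}\le8V$. Fix such a $U$.

**Average loss and leakage.** This step follows the perceptron argument (Novikoff, 1962). Let $W^{(t)}$ be the iterates. Let $\ell_t(W)$ be the loss on the example drawn at step $t$, under that step's routing. Let $\xi_t$ be the probability that the current model gives to that example's non-candidates.

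The function $\ell_t$ is convex, and $\ell_t(0)\le\log V+G$. Its gradient is $U^\top(\mathbf p-\mathbf e_A)\boldsymbol\mu^\top$, with the mask coordinate of $\boldsymbol\mu$ removed. This has Frobenius norm at most two. Hence

$$\|W^{(t+1)}\|_F^2\le\|W^{(t)}\|_F^2-2\big(\ell_t(W^{(t)})-\ell_t(0)\big)+4 .$$

With $\Lambda=\log V+G+2$, summation gives

$$\|W^{(T)}\|_F^2+2\sum_{t<T}\ell_t(W^{(t)})\le2T\Lambda .\tag{7}$$

By (6),

$$\langle W^{(t+1)}-W^{(t)},W^*\rangle\ge\sum_{k:\,x^k\neq[\mathbf M]}\alpha_{i,k}\sum_Cp(C)Z_{C,x^k}\ge a\xi_t .$$

Summing and using (7), we obtain $a\sum_{t<T}\xi_t\le8V\sqrt{2T\Lambda}$.

Let $\mathcal L_y$ and $\varepsilon_y$ be the loss and leakage of the chosen iterate, conditional on the chosen fact $y$. Each example is independent of the model that receives it. Taking expectations therefore gives $\mathbb E\mathcal L_y\le\Lambda$ and $\mathbb E\varepsilon_y\le(8V/a)\sqrt{2\Lambda/T}$. By Markov's inequality, with probability at least $1-\delta$,

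$$\mathcal L_y\le\frac{2\Lambda}\delta,\qquad \varepsilon_y\le\frac{16V}{a\delta}\sqrt{\frac{2\Lambda}T}.\tag{8}$$

**Prompts built from the fact.** For $k\ne j$, consider the example with target $y^j$ and only $y^k$ visible. Given $y$, it has probability at least $L^{-3}$. The derivation of (4), now with a zero mask column, gives

$$Y_{y^j,y^k}-Y_{C,y^k}\ge-\frac{L^3\mathcal L_y+G}a+Z_{C,y^k}\log^+\frac1{L^3\varepsilon_y}.$$

Average over the positions of a prompt as in the theorem. For $C\notin\mathcal C(\mathbf x)$,

$$z_{y^j}-z_C\ge-\frac{L^3\mathcal L_y+2G}a+a\log^+\frac1{L^3\varepsilon_y}.\tag{9}$$

Put $\Theta=L^3\Lambda/(\delta a^2)$. Then $T\ge e^{12\Theta}$ and $\Theta\ge8\log V+16$. We have

$$\log\frac{16VL^3\sqrt{2\Lambda}}{a\delta}\le\log V+4+\log\Theta\le2\Theta .$$

By (8), the logarithm in (9) is at least $6\Theta-2\Theta=4\Theta$. Also $(L^3\mathcal L_y+2G)/a\le3a\Theta$. The right side of (9) is thus at least $a\Theta\ge\Lambda/\delta\ge\log(V/\delta)$. ∎

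### A.5 Proofs of Proposition 4.4 and Corollary 4.5

**Proposition 4.4.** If the corpus is unambiguous, take $Y=-Z$. The unique candidate has logit zero, and every other token has a negative logit.

Conversely, suppose $Y$ answers every cloze query under every positive routing. If $A\in N(B)$, some cloze query has answer $A$ and contains $B$. Letting the routing concentrate on $B$ shows that $A$ maximizes the column $Y_{:,B}$. Letting it concentrate on the mask shows that every token maximizes the mask column. So each candidate of a cloze query maximizes every column in that query, and all candidates tie for the top logit. Strictness forces the candidate to be unique. ∎

**Corollary 4.5.** Since no fact repeats a token, $B\notin N(B)$ for all $B$. Suppose the sampler has written some of the masked tokens, each once. The written tokens are no longer candidates. The unwritten ones still are, because they share the fact with every visible token. No new candidates can appear. By Theorem 4.2, the next token is an unwritten one with probability tending to one, uniformly over prompts. A union bound over at most $L$ steps proves the first part.

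For the second part, the only candidate in each decoding set has probability at least $c$. The rest of that set has probability tending to zero. After renormalization, the candidate has probability tending to one. ∎

### A.6 Proof of Theorem 4.6

**Part 1.** Fix a fact $y$. Its tokens outside $J$ are candidates. No token of a field $k\in J$ lies in $N(y^k)$, so no such token is a candidate.

Consider a token $C\ne y^j$ in a field $j\notin J$. The number $X$ of other facts containing $C$ has distribution $\operatorname{Bin}(n-1,1/v)$. Given those facts' indices, the events $C\in N(y^k)$ for $k\in J$ are independent, and each has probability at most $X/v$. So $C$ is a candidate with probability at most $\mathbb EX^s/v^s$.

Put $\nu=n/v$. Writing $X$ as a sum of indicators shows that $\mathbb E[Xf(X)]\le\nu\,\mathbb Ef(X+1)$ for every nonnegative nondecreasing $f$. Hence, for $b\ge0$ and $r\ge1$,

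$$\mathbb E(X+b)^r\le(\nu+b)\,\mathbb E(X+b+1)^{r-1}.$$

Iterating gives $\mathbb EX^s\le(\nu+s)^s$. A union bound over $j$ and $C$ bounds the failure probability by

$$(L-s)\,v^{1-s}(\nu+s)^s=(L-s)\big(\theta+s\,v^{1/s-1}\big)^s .$$

**Part 2.** We may assume $\beta\le1$. In a one-layer model the query comes from the mask token. For a fixed arrangement, the score at each position therefore depends only on the token there. Multiplying the logits by the attention normalizer preserves their ranking. The logit of a token $C$ in the target field then takes the form

$$\sum_{k\in J}T_k(C,y^k)\tag{10}$$

for some real $v\times v$ tables $T_k$. The mask contributions are absorbed into one table. Field tokens absent from the corpus can be assigned sufficiently negative entries.

Condition on all cue tokens. The target labels remain independent and uniform. Put $m=\lceil\beta n\rceil$ and fix a set of $m$ facts. Call a labeling of this set *realizable* if some tables make each label the strict maximizer of (10). For any labeling, let $H_k(C,B)$ count the facts in the set with label $C$ and with token $B$ in field $k$. The total score of the labeling is $\sum_{k\in J}\langle T_k,H_k\rangle$.

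Under its own tables, a realizable labeling has strictly larger total score than every other labeling. No other labeling can therefore have the same counts $(H_k)_{k\in J}$. Each $H_k$ has $v^2$ nonnegative integer entries that sum to $m$. The number of realizable labelings is thus at most

$$\binom{v^2+m-1}m^s\le\big(e(1+v^2/m)\big)^{sm}.$$

There are $v^m$ equally likely labelings, and at most $(en/m)^m$ choices of the set. The probability that some set of $m$ facts has a realizable labeling is therefore at most $\gamma^m$, where

$$\gamma=\frac{en}m\cdot\frac{e^s(1+v^2/m)^s}v\le\Big(\frac e\beta\Big)^{s+1}\frac{(1+v^2/n)^s}v=\Big(\frac e\beta\Big)^{s+1}\Big(v^{-1/s}+\frac1\theta\Big)^s=2^{-(s+1)} .$$

Hence $\gamma^m\le2^{-\beta n}$. ∎

### A.7 Proof of Theorem 4.7

**The corpus.** Put $u=\sqrt{5q}$, $\rho=1/(15u)$ and $m=\rho^{-2}=1125q$. The facts are

$$A_{j,r}\ \ B_{j,r}\ \ B'_j\qquad(1\le j\le m,\ \ 0\le r\le q).$$

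All the $B_{j,0}$ equal one common first name $B_0$, and the tokens are otherwise distinct. Thus each last name is shared by one person with the common first name and $q$ people with unique first names.

Consider a cloze query that shows a token belonging to only one fact. Its candidates lie in that fact, and visible tokens are not candidates, so there is just one. The remaining cloze queries show $B_0$ and $B'_j$, and $N(B_0)\cap N(B'_j)=\{A_{j,0}\}$. So the corpus is unambiguous, and the second part follows from the second setting of Theorem 4.2.

For the first part, let $(\alpha_0,\alpha_1,\alpha_2)=(1,\rho,\rho^2)/(1+\rho+\rho^2)$. The logits are

$$\mathbf z_{\rm fwd}=\alpha_0Y_{:,[\mathbf M]}+\alpha_1Y_{:,B}+\alpha_2Y_{:,B'},\qquad \mathbf z_{\rm rev}=\alpha_0Y_{:,[\mathbf M]}+\alpha_2Y_{:,B}+\alpha_1Y_{:,B'} .$$

A *margin* is the target logit minus the logit of another token. Define $Y^*$ by $Y^*_{A_{j,0},B'_j}=1/\alpha_2$ and $Y^*_{A_{j,r},B_{j,r}}=2/\alpha_1$ for $r\ge1$, with all other entries zero. All forward margins of $Y^*$ are at least one, and

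$$\|Y^*\|_F^2=\frac m{\alpha_2^2}+\frac{4mq}{\alpha_1^2}\le\frac{2m}{\alpha_2^2}.$$

**Limit directions.** We use the smoothed-margin argument of Lyu and Li (2020). Let $\mathcal F$ be the sum of the forward losses, and let $p_f$ be the forward target probability of fact $f$. Averaging instead of summing only rescales time. We have

$$\|\nabla\mathcal F\|_F\,\|Y^*\|_F\ge\langle-\nabla\mathcal F,Y^*\rangle\ge\sum_f(1-p_f)\ge1-e^{-\mathcal F}.$$

Since $\dot{\mathcal F}=-\|\nabla\mathcal F\|_F^2$, it follows that $\mathcal F\to0$. So every forward target probability tends to one.

Let $\Phi=-\log(e^{\mathcal F}-1)$, which tends to infinity. Every forward margin is at least $\Phi$, and

$$\dot\Phi=\frac{\|\nabla\mathcal F\|_F^2}{1-e^{-\mathcal F}}\ge\frac{\|\dot Y\|_F}{\|Y^*\|_F}.$$

Hence $Y(t)/\Phi(t)$ is eventually bounded. Each of its limit points $\bar Y$ has forward margins at least one and satisfies $\|\bar Y\|_F\le\|Y^*\|_F$. By uniqueness of the flow from zero, $\bar Y$ is also invariant under permutations of the index $j$.

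**The large entries.** Let $w=\bar Y_{A_{j,0},B'_j}$, and let $w'=\bar Y_{A_{k,0},B'_j}$ for $k\ne j$. By symmetry, the columns $[\mathbf M]$ and $B_0$ do not distinguish $A_{j,0}$ from $A_{k,0}$. The forward margin between these tokens therefore gives $\alpha_2(w-w')\ge1$. By Cauchy–Schwarz and the norm bound, the squared norm of these $m^2$ entries satisfies

$$\frac{m-1}{\alpha_2^2}\le m\big(w^2+(m-1)w'^2\big)\le\frac{2m}{\alpha_2^2}.$$

The upper bound gives $\alpha_2w\le\sqrt2$ and $\alpha_2|w'|\le1/2$. Hence $\alpha_2w\ge1/2$.

By the lower bound, all remaining entries together have squared norm at most

$$\frac1{\alpha_2^2}+\frac{4mq}{\alpha_1^2}=\frac{m+4mq}{\alpha_1^2}\le\frac{mu^2}{\alpha_1^2}.$$

Each remaining entry in a row $A_{j,r}$ has at least $m$ equal copies. Its absolute value is therefore at most $u/\alpha_1$.

**The reverse margin.** Fix $j$ and $r\ge1$. For a column $X$, write $\phi(X)=\bar Y_{A_{j,r},X}-\bar Y_{A_{j,0},X}$. The preceding bounds give

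$$|\phi(B_0)|\le\frac{2u}{\alpha_1},\qquad|\phi(B_{j,r})|\le\frac{2u}{\alpha_1},\qquad|\phi(B'_j)+w|\le\frac u{\alpha_1}.$$

The forward margin of fact $(j,0)$ against $A_{j,r}$ says that $\alpha_0\phi([\mathbf M])+\alpha_1\phi(B_0)+\alpha_2\phi(B'_j)\le-1$. Thus

$$\alpha_0\phi([\mathbf M])\le-1+2u+\sqrt2+\rho u\le3u .$$

The reverse margin of fact $(j,r)$ against $A_{j,0}$ is therefore

$$\alpha_0\phi([\mathbf M])+\alpha_2\phi(B_{j,r})+\alpha_1\phi(B'_j)\le3u+2\rho u+u-\frac1{2\rho}\le-\frac{5u}2 .$$

This holds at every limit point, so the same margin of $Y(t)$ tends to $-\infty$. The reverse target probability tends to zero for all $mq$ facts with $r\ge1$, out of $m(q+1)$ facts in total. ∎
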